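# Diversity versus Failed Experiments: Sharp Exponents for Constraint Active Search at Almost Every Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint active search looks for diverse designs that meet thresholds on several expensive objectives. Its original diversity guarantees assume that the satisfactory region is known. We determine, up to logarithmic factors, how many failed experiments are needed to cover an *unknown* region with asymptotically optimal fill distance. The dimension $d$ is fixed, the budget $n$ grows, and guarantees must hold for all objectives in a smoothness class and almost every threshold vector. No margin or shape condition is imposed.

For exact evaluations, the answer depends on an effective smoothness $\sigma$, which equals $s$ for Hölder functions of order $s$ and $2\nu$ for the native space of a Matérn-$\nu$ kernel. If $\sigma>d$, any diverging allowance of failures suffices. If $\sigma<d$, about $n^{1-\sigma/d}$ failures are necessary and sufficient. When only satisfactory samples count toward diversity, this price rises to $n^{d/\sigma-1}$ for $d/2<\sigma<d$, and optimal diversity is unattainable for $\sigma<d/2$. A single policy achieves these bounds without knowing the smoothness. Under Gaussian noise, for Hölder objectives of known order $s$ and with all samples counted, the price is $n^{(s+d)/(2s+d)}$ if $s<d$ and at most polylogarithmic if $s>d\ge3$.

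## 1. Introduction

An engineer who runs costly simulations usually wants several good designs to choose from, because manufacturing error and criteria that appear only later can disqualify any single optimum. Malkomes et al. (2021) formalized this need as *constraint active search* (CAS). The user sets a threshold on each objective, and the policy tries to spread its samples over the region $\mathcal S$ where all thresholds are met.

That work measures diversity by fill distance and efficiency by the number of satisfactory samples. Its experiments show the two in conflict: policies that collect the most satisfactory samples tend to cluster them. Its approximation guarantee treats $\mathcal S$ as known, so it does not address this conflict. How many experiments must fail before a policy can cover $\mathcal S$ as evenly as an oracle that knows it?

One might expect the boundary of $\mathcal S$ to set the price, since level set methods locate a boundary by sampling on both sides. We show that most of the boundary can be located from the inside. Within any small cube, for all but a small set of thresholds, the safely satisfactory points support stable polynomial extrapolation to every point that might be satisfactory. The unavoidable cost comes from small isolated components, and smoothness limits how many thresholds these can affect.

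Our contributions are the following. All are asymptotic in fixed dimension, and the upper bounds hold at almost every threshold.

- We introduce *inside-first search* (IFS), a policy for exact evaluations whose only tuning inputs are an evaluation budget and a failure budget. We bound its fill distance for Hölder, Sobolev and Matérn native-space objectives.
- We prove lower bounds for all policies that match these bounds up to logarithms when $\sigma<d$. This gives the whole tradeoff between diversity and failures, with transitions at $\sigma=d/2$ and $\sigma=d$.
- For noisy Hölder objectives of known order $s$ and $d\ge3$, we show that the failure exponent jumps from $2/3$ to $0$ as $s$ crosses $d$.

## 2. Related Work

### 2.1. Active Search and Space-Filling Design

Active search (Garnett et al., 2012) maximizes the number of positive samples, wherever they lie. CAS adds diversity in parameter space, and Siam et al. (2026) study diversity in objective space. On a known set, farthest-point sampling approximates the optimal fill distance within a factor of two (Gonzalez, 1985), and the asymptotics of the optimum are classical (Graf & Luschgy, 2000). We know of no published characterization of the failures needed when the set is unknown.

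### 2.2. Level Set Estimation and Safe Exploration

Gotovos et al. (2013) and Bachoc et al. (2021) classify points up to a tolerance in *function value*. The latter is the closest algorithmic precedent for IFS, and we borrow its scheme of bisecting cubes and fitting local approximations. A tolerance in value does not guarantee a satisfactory sample near each point of $\mathcal S$, because a remote component may barely clear the threshold. Guarantees in Hausdorff distance usually assume regularity at the chosen level (Tsybakov, 1997; Singh et al., 2009). These works count all observations, whereas we count those outside $\mathcal S$.

Safe exploration (Sui et al., 2015) avoids failures with high probability, but only explores what can be reached from a known safe set. Our policies must find the whole region.

### 2.3. Critical Values and Norming Sets

The transition at $\sigma=d$ echoes the theorem of Sard (1942). Counting exceptional values cube by cube follows Yomdin (1983). Our lower bounds combine the staircase of Whitney (1935) with the hidden bumps familiar from continuum-armed bandits (Kleinberg, 2004).

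IFS samples at norming sets for polynomials, obtained as barycentric spanners (Awerbuch & Kleinberg, 2008). Lattimore et al. (2020) use related designs to control extrapolation under misspecification. Our key lemma uses a volume potential like those in linear bandits (Dani et al., 2008), but runs it over thresholds instead of time.

## 3. Constraint Active Search with a Failure Budget

### 3.1. Problem Statement

Let $\mathcal X=[0,1]^d$. Objectives $f_1,\dots,f_m$ and thresholds $\boldsymbol\tau\in\mathbb R^m$ define the *margin* and the satisfactory region,
$$\mu(x)=\min_i\,(f_i(x)-\tau_i),\qquad \mathcal S=\{x\in\mathcal X:\mu(x)\ge0\}.$$
A policy knows $\boldsymbol\tau$ and $n$ and may be randomized. It sequentially chooses at most $n$ points $\mathbf X_n$ and observes all objectives at each. Observations are exact unless we say otherwise. A *failure* is an evaluation outside $\mathcal S$, counted with multiplicity.

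Write $\mathrm{fill}(\mathbf X,A)=\sup_{y\in A}\min_{x\in\mathbf X}|x-y|$, with the value $\infty$ for empty $\mathbf X$. For nonempty $\mathcal S$, define
$$\rho_n=\min_{\mathbf X\in\mathcal X^n}\mathrm{fill}(\mathbf X,\mathcal S),\qquad h_n=\mathrm{fill}(\mathbf X_n,\mathcal S),\qquad h_n^+=\mathrm{fill}(\mathbf X_n\cap\mathcal S,\mathcal S).$$
Then $\rho_n\le h_n\le h_n^+$. The criterion of Malkomes et al. is $h_n$, while $h_n^+$ credits only usable designs.

We assume that each $f_i$ lies in the Sobolev space $W^{s,p}$, where $1<p\le\infty$ and $s>d/p$ may be fractional. Define the *effective smoothness*
$$\sigma=\frac{s-d/p}{1-1/p}.$$
For $p=\infty$ we obtain the Hölder class of order $s$, and $\sigma=s$. For $p=2$ and $s=\nu+d/2$ we obtain the native space (RKHS) of the Matérn-$\nu$ kernel (Wendland, 2005), and $\sigma=2\nu$. The numbers $\sigma-d$ and $s-d$ always have the same sign.

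**Definition 3.1** (Matching the oracle). A policy *matches the oracle in $h_n$ with $M_n$ failures* if the following holds for all objectives in the class and Lebesgue-almost every $\boldsymbol\tau$ with $\mathcal S\neq\emptyset$. Almost surely, $h_n/\rho_n\to1$ and the policy makes at most $M_n$ failures for all large $n$. The definition for $h_n^+$ is analogous.

### 3.2. Inside-First Search

Let $\Pi$ be the space of polynomials of total degree at most $d$, and let $D=\dim\Pi$. For compact $A$, write $\|P\|_A=\max_A|P|$, with $\|P\|_\emptyset=0$.

**Definition 3.2** (Extrapolation hull). For $\Lambda\ge1$,
$$H_\Lambda(A)=\{x\in\mathcal X:\ |P(x)|\le\Lambda\|P\|_A\text{ for all }P\in\Pi\}.$$

A polynomial fitted on $A$ can be extrapolated to this hull with bounded error amplification. Note that $H_\Lambda(\emptyset)=\emptyset$, and that $A\subseteq H_\Lambda(Z)$ implies $H_{\Lambda'}(A)\subseteq H_{\Lambda\Lambda'}(Z)$.

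IFS receives $n$ and a failure budget $M\le n$. Logarithms are to base two. Put $\lambda=\lceil\log n\rceil$, and replace $M$ by the largest power of two not exceeding $\min(M,n/\lambda)$. Set
$$\ell=\log M,\qquad \theta=\frac1\lambda,\qquad K=\Big\lceil\frac{\lambda+\frac12\log\lambda}{d}\Big\rceil,\qquad \varepsilon_k=\frac{M\,2^{-kd}}{\ell^2(k+1)^3}.$$

**Search phase.** A cube of *level* $k$ is a closed dyadic cube of side $2^{-k}$. Each *opened* cube $Q$ has a nonempty compact plausible set $U_Q\subseteq Q$ and inherits a predicted margin from its parent. The root is opened with $U_{\mathcal X}=\mathcal X$ and prediction zero. For $k=0,\dots,2K$, process each opened cube $Q$ of level $k$ as follows.

1. **Sample.** Among sets $Z\subseteq U_Q$ with $|Z|\le D$ and $U_Q\subseteq H_{2D}(Z)$, choose one that maximizes the smallest inherited prediction on $Z$. Evaluate its points, called the *nodes* of $Q$.
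2. **Test.** If $k\ge K/2$ and some node has margin at least $\theta$, mark $Q$ as *interior* and do not refine it. If $k\ge K$ and some node is satisfactory, do not refine it either.
3. **Refine.** Otherwise, fit $P_i\in\Pi$ to the observations of $f_i$ on $Z$ by minimizing the largest residual. Define the prediction and trust region
$$\hat\mu_Q=\min_i(P_i-\tau_i),\qquad T_Q=Q\cap H_{4D}(Z).$$
For each child $Q'$, put $U_{Q'}=\{x\in Q'\cap T_Q:\hat\mu_Q(x)\ge-\varepsilon_k\}$, and open $Q'$ if this set is nonempty.

The search ends early if, between two cubes, it has made at least $M/2$ failures.

**Cover phase.** Let $I$ be the union of the interior cubes. If $I\ne\emptyset$, spend the remaining budget on a design that minimizes $\mathrm{fill}(\cdot,I)$. Choose it with every point within that minimal distance of $I$; any other point can be moved into $I$ without loss.

The whole policy halts if it ever reaches $n$ evaluations or $M$ failures.

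### 3.3. Theoretical Analysis

All results are proved in the supplement. The constant $c$ depends only on $d,s,p$ and may differ between statements.

**Theorem 1** (Upper bound). Let $f_1,\dots,f_m\in W^{s,p}$ be evaluated exactly. For almost every $\boldsymbol\tau$ with $\mathcal S\ne\emptyset$, and every sequence $M=M_n\to\infty$ with $M_n\le n$, IFS makes at most $M$ failures and satisfies the following as $n\to\infty$.

(a) If $\sigma>d$, then $h_n^+\le(1+o(1))\rho_n$.

(b) If $\sigma<d$, then
$$h_n\le\max\Big\{(1+o(1))\rho_n,\ M^{-\frac1{d-\sigma}}\log^cM\Big\},$$
$$h_n^+\le\max\Big\{(1+o(1))\rho_n,\ M^{-\frac{\sigma}{d(d-\sigma)}}\log^cM\Big\}.$$

No policy can improve on $\rho_n$. The terms involving $M$ are also unavoidable, however many successful evaluations are allowed.

**Theorem 2** (Lower bound). Let $\sigma<d$ and $m=1$. There is a random objective, with $W^{s,p}$ norm bounded by a constant, such that $\mathcal S$ has positive volume for every $\tau\in(0,1)$ and the following holds. For every such $\tau$, every sufficiently large $M$, every $n$ and every policy, with probability at least $1-1/\log M$, either the policy makes more than $M$ failures or
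$$h_n\ge M^{-\frac1{d-\sigma}}\log^{-c}M\quad\text{and}\quad h_n^+\ge M^{-\frac{\sigma}{d(d-\sigma)}}\log^{-c}M.$$

Since $\rho_n$ has order $n^{-1/d}$, the two theorems give the price of optimal diversity.

**Corollary 3.** Let evaluations be exact and $\sigma<d$.

(a) The oracle can be matched in $h_n$ with $n^{1-\sigma/d}\log^cn$ failures, but not with $n^{1-\sigma/d}\log^{-c}n$.

(b) If $\sigma>d/2$, it can be matched in $h_n^+$ with $n^{d/\sigma-1}\log^cn$ failures, but not with $n^{d/\sigma-1}\log^{-c}n$.

(c) If $\sigma<d/2$, it cannot be matched in $h_n^+$ with any number of failures. The best rate that can be guaranteed for $h_n^+$ is $n^{-\sigma/(d(d-\sigma))}$, up to logarithmic factors.

These failure exponents decrease continuously to zero as $\sigma\uparrow d$. With noise, the transition becomes a jump.

**Theorem 4** (Noisy evaluations). Let the objectives be Hölder of known order $s$, observed with independent centered Gaussian noise of fixed positive variance.

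(a) If $s<d$, the oracle can be matched in $h_n$ with $n^{\frac{s+d}{2s+d}}\log^cn$ failures, but not with $n^{\frac{s+d}{2s+d}}\log^{-c}n$.

(b) If $s>d\ge3$, it can be matched in $h_n^+$, and hence in $h_n$, with $\log^cn$ failures.

Finally, guarantees for $h_n^+$ cannot hold at every threshold.

**Proposition 5.** There are a random $C^\infty$ objective and a fixed threshold for which $\mathcal S$ has positive volume and every policy almost surely has $\inf_nh_n^+>0$.

## 4. The Tradeoff in Practice

Malkomes et al. model their objectives with the $C^4$ Matérn kernel, which has $\nu=5/2$. Its native space has $\sigma=5$. Table 1 specializes our results to that space.

*Table 1.* Failures needed to match the oracle on the Matérn-$5/2$ native space with exact evaluations. The first two rows are upper bounds. The remaining powers are sharp up to logarithms.

| Dimension | All samples count ($h_n$) | Satisfactory samples count ($h_n^+$) |
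|---|---|---|
| $d\le4$ | any $M_n\to\infty$ | any $M_n\to\infty$ |
| $d=5$ | $n^\delta$ for any $\delta>0$ | $n^\delta$ for any $\delta>0$ |
| $6\le d\le9$ | $n^{1-5/d}$ | $n^{d/5-1}$ |
| $d=10$ | $n^{1/2}$ | unresolved endpoint |
| $d\ge11$ | $n^{1-5/d}$ | unattainable |

The row $d=5$ follows by applying Theorem 1 with slightly smaller $s$.

The table shows that the conflict between diversity and positive samples is intrinsic to this class from dimension six onward, and is asymptotically negligible up to dimension four. It also shows that the two fill distances should be reported separately. From dimension eleven onward, a policy can have asymptotically optimal $h_n$ while its usable designs leave polynomially larger holes.

These conclusions concern worst-case objectives. IFS has constants that grow rapidly with $d$, and we make no claim about its running time or its behavior at small budgets.

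## 5. Conclusion and Future Work

We identified the exponents that govern diversity and failures in constraint active search at almost every threshold. The main tool is that satisfactory points nearly always suffice to extrapolate a local model across the boundary. Several questions remain.

**Endpoints:** Our bounds leave logarithmic gaps. They do not decide whether the oracle can be matched in $h_n^+$ when $\sigma=d/2$.

**Noise:** Theorem 4 leaves open the sharp results for $h_n^+$ when $s\le d$, for smooth objectives when $d\le2$, and for $p<\infty$.

**Acquisition functions:** It would be useful to know whether expected coverage improvement, modified to prefer safe informative points, attains the same tradeoff.

# Supplement

## A. Preliminaries

In the upper bounds, $C$ may depend on the class and the objectives, but not on a cube or a budget. By embedding, we may assume $s\le d+1$.

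We use three standard facts.

**(F1)** The objectives are $\beta$-Hölder continuous for some $\beta\in(0,1]$, by Sobolev embedding.

**(F2)** Let $e(Q)=\max_i\min_{P\in\Pi}\|f_i-P\|_Q$. Then
$$\Big(\sum_{Q\text{ of level }k}e(Q)^p\Big)^{1/p}\le C\,2^{-k(s-d/p)},$$
with a maximum when $p=\infty$. Indeed, the Bramble–Hilbert lemma (Dupont & Scott, 1980), Sobolev embedding and scaling bound the error for $f_i$ on $Q$ by $C2^{-k(s-d/p)}|f_i|_{W^{s,p}(Q)}$. The $p$-th powers of these seminorms sum to at most $|f_i|^p_{W^{s,p}(\mathcal X)}$. For $p=\infty$, use Taylor's theorem.

**(F3)** If $\mathcal S$ is compact with positive volume and null boundary, then $n^{1/d}\rho_n$ has a finite positive limit (Graf & Luschgy, 2000, Theorem 10.7).

**Diagonal lines.** Write $\boldsymbol\tau=\boldsymbol\tau^0+t(1,\dots,1)$ with $\tau^0_m=0$. Then $\mu=g-t$, where $g=\min_i(f_i-\tau^0_i)$ does not depend on $t$. The exceptional sets below are Borel in $\boldsymbol\tau$ and do not depend on the policy's choices. By Fubini's theorem, it suffices to fix $\boldsymbol\tau^0$ and treat almost every $t$.

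The monotone function $u\mapsto\mathrm{Vol}\{g\ge u\}$ is differentiable almost everywhere. Hence almost every $t$ with $\mathcal S\neq\emptyset$ satisfies
$$\max\mu>0,\qquad \mathrm{Vol}\{|\mu|\le u\}=O(u)\quad(u\downarrow0).\tag{1}$$
At such thresholds (F3) applies.

**Lemma A.1.** (a) Every nonempty compact $A\subseteq\mathcal X$ contains a set $Z$ with $|Z|\le D$ and $A\subseteq H_D(Z)$.

(b) If the data fitted in step 3 have errors at most $\zeta$, then $|\hat\mu_Q-\mu|\le(1+8D)(e(Q)+\zeta)$ on $T_Q$.

*Proof.* (a) Let $\phi(x)\in\mathbb R^D$ be the vector of monomials. From $\phi(A)$, choose a basis of its span with largest absolute determinant. By Cramer's rule, every vector in $\phi(A)$ has coefficients in $[-1,1]$ in this basis.

(b) Let $P_i^*$ be a best approximation to $f_i$ on $Q$. Its residuals on $Z$ are at most $e(Q)+\zeta$, so those of $P_i$ are too. Thus $\|P_i-P_i^*\|_Z\le2(e(Q)+\zeta)$, and $|P_i-P_i^*|\le8D(e(Q)+\zeta)$ on $T_Q$. Add the error of $P_i^*$ and take the minimum over $i$. ∎

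By (a), the admissible $D$-tuples in step 1 form a nonempty compact set, so that step is well defined.

**Stability.** For a cube $Q$, write $A_Q(u)=\{x\in Q:\mu(x)\ge u\}$. Call $Q$ *$\eta$-stable* if
$$A_Q(-\eta)\subseteq H_2(A_Q(\eta)).$$
This condition is Borel in $\boldsymbol\tau$: it can be tested on rational polynomials, and $\|P\|_{A_Q(u)}$ is upper semicontinuous in $\boldsymbol\tau$.

The next lemma is the key estimate. Its bound involves only $\eta$, although the boundary of $\mathcal S$ may cross $Q$ for a much larger set of thresholds.

**Lemma A.2.** For every cube $Q$ and every $\eta>0$, the set of $t$ at which $Q$ is not $\eta$-stable has measure at most $C\eta\log(2+1/\eta)$.

*Proof.* Rescale $Q$ to the unit cube, which does not increase the Hölder constant of $g$, and take $\phi$ in these coordinates. Let $G=\max_Qg$. For $u\le G$, put
$$B(u)=\mathrm{conv}\{\pm\phi(x):x\in Q,\ g(x)\ge u\}\subseteq[-1,1]^D.$$

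If $u\le G-\eta$, then by (F1) the set $Q\cap\{g\ge u\}$ contains a cube of side $a=\min(1,\eta^{1/\beta}/C)$. Translations act on $\phi$ with determinant one, and dilation by $a$ acts with determinant at least $a^{dD}$. Since the monomials are linearly independent on the unit cube, $\mathrm{Vol}\,B(u)\ge a^{dD}/C$. So $\psi(u)=\log\mathrm{Vol}\,B(u)$ is nonincreasing on $(-\infty,G-\eta]$, with total variation at most $C\log(2+1/\eta)$.

Suppose $t\le G-2\eta$ and $Q$ is not $\eta$-stable. Write $B=B(t+\eta)$. Polynomials are linear functionals of $\phi$, so $B(t-\eta)$ contains a vector $v\notin2B$. By convexity, it contains both $B$ and $\frac34v+\frac14B$. These two sets are disjoint, because points of the second have $B$-norm greater than $\frac32-\frac14$. Therefore
$$\psi(t-\eta)-\psi(t+\eta)\ge\log(1+4^{-D}).$$

The integral of the left side over $t\le G-2\eta$ is at most $2\eta$ times the total variation of $\psi$. This bounds the measure of such $t$ as claimed. For $t>G+\eta$, the set $A_Q(-\eta)$ is empty and $Q$ is stable. The remaining interval has length $3\eta$. ∎

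**Lemma A.3.** Let $Q$ be a refined cube of level $k$ with $\mathcal S\cap Q\subseteq T_Q$ and $|\hat\mu_Q-\mu|\le E$ on $T_Q$. Let $Q'$ be a child, and put $\eta=\max(\varepsilon_k,E)$.

(a) If $Q'$ is $2\eta$-stable and is processed, all its nodes are satisfactory.

(b) Suppose $E\le\varepsilon_k$ or $Q'$ is $2\eta$-stable. Then $Q'$ is opened if it meets $\mathcal S$, and $\mathcal S\cap Q'\subseteq T_{Q'}$ if it is refined.

*Proof.* Write $A=A_{Q'}$ and $U=U_{Q'}$. We have $A(2\eta)\subseteq\mathcal S\cap Q\subseteq T_Q$, so $\hat\mu_Q\ge\eta$ on $A(2\eta)$. Together with the error bound, this gives
$$A(2\eta)\subseteq U\subseteq A(-2\eta).$$

(a) Stability gives $\emptyset\neq U\subseteq H_2(A(2\eta))$, so $A(2\eta)$ is nonempty. Lemma A.1(a) gives $Z\subseteq A(2\eta)$ with $|Z|\le D$ and $U\subseteq H_{2D}(Z)$. This set is admissible in step 1 and has predictions at least $\eta$. The chosen nodes therefore also have predictions at least $\eta\ge E$. They lie in $T_Q$, so their margins are nonnegative.

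(b) If $E\le\varepsilon_k$, then $A(0)\subseteq U$. If $Q'$ is $2\eta$-stable, then $A(0)\subseteq H_2(A(2\eta))$. In both cases $A(0)\subseteq H_2(U)$. Thus $U$ is nonempty whenever $A(0)$ is, and $A(0)\subseteq H_{4D}(Z)$ for the chosen nodes $Z$. ∎

**Lemma A.4.** Assume (1). Suppose that $o(n)$ evaluations precede the cover phase and that $\mu\ge\theta/2$ on $I$. For large $n$, the cover phase makes no failures and places a sample within $(1+o(1))\rho_n$ of every point of $I$.

*Proof.* The remaining budget is $n'=(1-o(1))n$. Since $I\subseteq\mathcal S$, the fill distance achieved on $I$ is at most $\rho_{n'}$, which is $(1+o(1))\rho_n$ by (F3). Each chosen point is within $O(n^{-1/d})$ of $I$. By (F1), its margin is at least $\theta/2-O(n^{-\beta/d})>0$. ∎

## B. Proof of Theorem 1

The initial replacement of $M$ changes the claimed bounds only by powers of $\log M$. We therefore take $M=2^\ell\le n/\lambda$ with $\ell$ large. Then $\log(2+1/\varepsilon_k)\le C(k+1)$.

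Put $E(Q)=(1+8D)e(Q)$. Call a cube $Q$ of level $k$ *rough* if $E(Q)>\varepsilon_k$. Call a cube of level $k+1$ *risky* if it is not $2\varepsilon_k$-stable. These definitions apply to all dyadic cubes, opened or not. Set
$$j_0=\lceil\ell/d\rceil,\qquad b=6+\frac4{p-1},\qquad k_*=\begin{cases}\big\lfloor(\ell-b\log\ell)/(d-\sigma)\big\rfloor,&\sigma<d,\\ \infty,&\sigma>d.\end{cases}$$

### B.1. Exceptional Thresholds

**Lemma B.1.** For large $\ell$, the following hold outside a set of $t$ of measure at most $C/\ell^2$.

- **(G1)** Every child of a rough cube $Q$ of level less than $k_*$ is $2E(Q)$-stable.
- **(G2)** There are at most $M/(4D)$ risky cubes in total.
- **(G3)** For every $J\ge0$, each cube of level $J$ that meets $\mathcal S$ contains a cube of level $J+j_0$ that meets $\mathcal S$ and is not risky.

*Proof.* For (G1), put
$$\omega_k=2^{-k\sigma}/\varepsilon_k=2^{k(d-\sigma)}\ell^2(k+1)^3/M.$$
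If $\sigma<d$ and $k<k_*$, then $k\le C\ell$ and $\omega_k\le C\ell^{5-b}$. If $\sigma>d$, then $\omega_k$ is $\ell^2/M$ times an exponentially decaying sequence.

When $p=\infty$, (F2) shows that no cube of level less than $k_*$ is rough for large $\ell$. When $p<\infty$, the identity $p(s-d/p)=\sigma(p-1)$ and (F2) give
$$\sum_{Q\text{ rough of level }k}E(Q)\le\varepsilon_k^{1-p}\sum_{Q\text{ of level }k}E(Q)^p\le C\omega_k^{p-1}.$$
By Lemma A.2, (G1) fails on a set of measure at most $C\sum_{k<k_*}(k+1)\omega_k^{p-1}\le C/\ell^2$.

For (G2), Lemma A.2 bounds the integral over $t$ of the number of risky cubes by
$$C\sum_{k\ge0}2^{kd}\varepsilon_k(k+1)\le CM/\ell^2.$$
Now apply Markov's inequality.

For (G3), choose in each cube $\Gamma$ of level $J$ a subcube of level $J+j_0$ containing a maximizer of $g$ on $\Gamma$. This choice does not depend on $t$, and the subcube meets $\mathcal S$ whenever $\Gamma$ does. The set of $t$ at which some chosen subcube is risky has measure at most
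$$C\sum_{J\ge0}2^{Jd}\,\varepsilon_{J+j_0-1}\,(J+j_0)\le C\,M2^{-j_0d}/\ell^2\le C/\ell^2.\qquad∎$$

By the Borel–Cantelli lemma, almost every $t$ satisfies (G1)–(G3) for all large $\ell$. Fix such a $t$ that also satisfies (1), and let $n$ be large.

### B.2. The Number of Evaluations

By (F1), $\mu$ varies by at most $\theta/2$ on each cube of level at least $K/2$. In particular, $\mu\ge\theta/2$ on $I$. Since $2^{Kd}\asymp n\sqrt\lambda$, we can count the refined cubes in three groups.

- There are $O(2^{Kd/2})=o(n)$ cubes of level less than $K/2$.
- At most $M\le n/\lambda$ cubes have a failed node.
- Every other refined cube has level in $[K/2,K)$ and a node with margin in $[0,\theta)$. It therefore lies in $\{|\mu|\le2\theta\}$. By (1), there are $O(\theta2^{Kd})=o(n)$ such cubes.

Each processed cube is the root or a child of a refined cube, and uses at most $D$ evaluations. So the search uses $o(n)$ evaluations. It makes fewer than $M/2+D<M$ failures. The cover phase is therefore reached, and Lemma A.4 applies.

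### B.3. The Depth of the Search

Let $k_1=\min(k_*,2K)$. The root has $T_{\mathcal X}=\mathcal X$. By Lemma A.1(b), Lemma A.3(b) and (G1), induction shows that $\mathcal S\cap Q\subseteq T_Q$ for every refined cube of level at most $k_1$. It also shows that a cube of level at most $k_1$ is opened whenever it meets $\mathcal S$ and its parent is refined.

At these levels, a processed cube that is neither the root nor risky has only satisfactory nodes. Indeed, Lemma A.3(a) applies directly if its parent is not rough, and by (G1) if its parent is rough.

By (G2), these levels cause at most $D+M/4<M/2$ failures. The search therefore completes level $k_1$.

### B.4. The Fill Distances

Fix $y\in\mathcal S$.

For $h_n$, take a cube of level $j=\min(k_*,K)$ containing $y$. Its strict ancestors meet $\mathcal S$ and have level less than $K$. By Section B.3, either one of them is interior, so that $y\in I$, or the cube is processed and contains a sample. Hence
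$$h_n\le\max\{(1+o(1))\rho_n,\ \sqrt d\,2^{-j}\}.$$

For $h_n^+$, take a cube $\Gamma\ni y$ of level $J=\min(k_*-j_0,K)$, which is nonnegative for large $\ell$. Let $Q^*\subseteq\Gamma$ be given by (G3). Since $j_0\le K$, its level is at most $k_1$. There are three cases.

1. $Q^*$ is processed. Then its nodes are satisfactory and lie in $\Gamma$.
2. Refinement stops at an ancestor of $Q^*$ of level at least $J$. That ancestor lies in $\Gamma$ and has a satisfactory node.
3. Refinement stops at an ancestor of level less than $J\le K$. That ancestor is interior and contains $\Gamma$, so $y\in I$.

Hence $h_n^+\le\max\{(1+o(1))\rho_n,\ \sqrt d\,2^{-J}\}$.

Now $2^{-K}=o(\rho_n)$ by (F3), which proves (a). For $\sigma<d$,
$$2^{-k_*}\le2M^{-\frac1{d-\sigma}}\ell^{\frac b{d-\sigma}},\qquad 2^{j_0}\le2M^{1/d}.$$
Since $\frac1{d-\sigma}-\frac1d=\frac\sigma{d(d-\sigma)}$, part (b) follows. ∎

## C. Lower Bounds for Exact Evaluations

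### C.1. The Random Objective

Assume $s<d$. The Gagliardo–Nirenberg inequality states that $\|u\|_{W^{s,p}}\le C\|u\|_{L^p}^{1-s/d}\|u\|_{W^{d,p}}^{s/d}$ (Brezis & Mironescu, 2018). Suppose a smooth compactly supported $u$ has support of volume $V$, and $|\partial^\alpha u|\le aw^{-|\alpha|}$ for $|\alpha|\le d$, where $w\le1$. Then
$$\|u\|_{W^{s,p}}\le Caw^{-s}V^{1/p}.\tag{2}$$

**Cubes.** Generation zero consists of $\mathcal X$, with side $a_0=1$. Split each cube of generation $k-1$ into $2^d$ equal cubes, labelled $0,\dots,2^d-1$. Inside each, place a concentric cube $Q$ of generation $k$, carrying the same label $j(Q)$, with side
$$a_k=\big(1-(k+1)^{-2}\big)\,a_{k-1}/2.$$
Then $2^{-k-1}\le a_k\le2^{-k}$. The gap around $Q$ has width $\gamma_k=a_{k-1}/(4(k+1)^2)$.

Let $\chi_Q$ be a smooth cutoff with values in $[0,1]$ that equals one on $Q$ and vanishes at sup-distance at least $\gamma_k/2$ from $Q$. Choose it with $|\partial^\alpha\chi_Q|\le C_\alpha\gamma_k^{-|\alpha|}$.

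**Staircase.** Put
$$F=\sum_{k\ge1}2^{-dk}\sum_{Q\text{ of generation }k}j(Q)\chi_Q.$$
By (2), the $k$-th term has norm $O(2^{-(d-s)k}k^{2s})$, which is summable.

In each cube $Q$ of generation $k$, let the *shelf* $R_Q$ be a corner cube of side $r_k=\gamma_{k+1}/2\asymp2^{-k}(k+1)^{-2}$. The shelves are pairwise disjoint, and all cutoffs of later generations vanish on $R_Q$. So $F$ equals a constant $v_Q$ on $R_Q$, whose digits in base $2^d$ are the labels leading to $Q$. Within generation $k$, the values $v_Q$ run over all multiples of $2^{-dk}$ in $[0,1)$.

**Bumps.** For each sufficiently large $k$, divide the central cube of side $r_k/3$ in each shelf into $N_k$ equal open cubes, called *slots*, of side
$$w_k\asymp\big(2^{-dk}k^{2/(1-1/p)}\big)^{1/\sigma}.$$
This is possible because $\sigma<d$ implies $w_k=o(r_k)$. For a constant $c_1$,
$$N_k=\Big(\frac{r_k}{3w_k}\Big)^d\asymp2^{kd(d-\sigma)/\sigma}k^{-c_1}.\tag{3}$$

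Independently in each such shelf, choose one slot uniformly at random. Add to $F$ a scaled copy of a fixed smooth bump supported in that slot. The bump takes values in $[0,2^{-dk}]$ and equals $2^{-dk}$ on the central cube of side $w_k/2$.

By (2), the bumps of generation $k$ have total norm at most
$$C2^{-dk}w_k^{-s}(2^{dk}w_k^d)^{1/p}=C(2^{-dk}w_k^{-\sigma})^{1-1/p}=O(k^{-2}).$$
The resulting objective $f$ thus has norm bounded by a constant. It is continuous and $\max f\ge1$, so $\mathcal S$ has positive volume for every $\tau<1$.

For each $\tau\in(0,1)$ and each large $k$, some cube $Q$ of generation $k$ satisfies
$$v_Q<\tau\le v_Q+2^{-dk}.\tag{4}$$
In its shelf, the top of the bump is satisfactory, and every point outside the chosen slot fails.

### C.2. Proof of Theorem 2

Let $k$ be the first generation with $N_k\ge(M+1)\log M$, and choose $Q$ by (4). Condition on the policy's randomness and on all other bumps. Run the policy with the bump in $R_Q$ removed, and record its first $M+1$ evaluations in $R_Q$, or all of them if there are fewer.

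With probability at least $1-(M+1)/N_k\ge1-1/\log M$, the chosen slot contains none of these points. The true run then agrees with this run through the $(M+1)$-st evaluation in $R_Q$, or to the end if there is no such evaluation.

In the first case the policy makes more than $M$ failures. In the second it never samples the slot. The slot's center is then a point of $\mathcal S$ at distance at least $w_k/2$ from every sample, and at least $r_k/3$ from every satisfactory sample.

By (3) and the minimality of $k$,
$$2^k\le M^{\frac\sigma{d(d-\sigma)}}(\log M)^{O(1)}.$$
Substituting into the formulas for $w_k$ and $r_k$ gives both bounds. ∎

### C.3. Proof of Corollary 3

The positive statements follow from Theorem 1 and (F3), taking $M=n$ for the rate in (c).

For the negative statements, draw $f$ as above and draw $\tau$ uniformly from $(0,1)$. If $m>1$, let the other objectives be zero, with thresholds uniform on $(-1,0)$. Apply Theorem 2 with the stated failure budget, or with $M=n$ in (c).

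We always have $\rho_n\le Cn^{-1/d}$. So, for large enough $c$ and with probability tending to one, either the budget is exceeded or the relevant fill distance exceeds $2\rho_n$. For a policy that matched the oracle, this probability would tend to zero, by Fubini's theorem and dominated convergence. The same argument proves the lower bound on the rate in (c). ∎

### C.4. Proof of Proposition 5

Use the cubes and cutoffs of Section C.1. Choose nested cubes $Q_1\supset Q_2\supset\cdots$ with independent uniform labels. Their intersection is a point $z$ with a nonatomic law. Put $\tau=\sum_{k\ge1}e^{-k^2}$. Let $f$ be $\sum_ke^{-k^2}\chi_{Q_k}$ plus a fixed smooth bump of height $2\tau$ supported in $R_{\mathcal X}$. Then $f\in C^\infty$, and $\mathcal S$ consists of the isolated point $z$ and a set of positive volume.

Fix the policy's randomness, and suppose that it evaluates $z$. The finitely many points evaluated before the first such time all lie outside some $Q_k$. Their values are therefore determined by $Q_1,\dots,Q_k$. It follows that $z$ belongs to a fixed countable set, which has probability zero. Almost surely, then, $h_n^+\ge\mathrm{dist}(z,R_{\mathcal X})>0$ for all $n$. ∎

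## D. Proof of Theorem 4

### D.1. The Policy

Replace $s$ by $\min(s,d+1)$, and keep $\lambda$, $\theta$ and $K$ as before. Set $\varepsilon_k=\lambda2^{-ks}$. Let $\kappa$ be the largest integer with $2^{\kappa(2s+d)}\le2^\lambda/\lambda$, and put $\varepsilon=\varepsilon_\kappa$. Then $\kappa\le K$ and $\varepsilon=o(\theta)$.

Run steps 1 and 3 on levels $0,\dots,\kappa$, without step 2 and without a failure cap. At level $k$, evaluate each node $\lceil2^{2ks}\rceil$ times and fit the averages. This uses $O(n/\lambda)$ evaluations.

There are at most $mn$ averages. By Gaussian tail bounds, with probability $1-O(n^{-2})$, every average at level $k$ has error at most $C\sqrt\lambda\,2^{-ks}$, for all $k\le\kappa$. By Borel–Cantelli, this holds almost surely for all large $n$. Lemma A.1(b) and (F2) then give $|\hat\mu_Q-\mu|\le\varepsilon_k$ on $T_Q$.

Apply Lemma A.3 inductively with $E=\varepsilon_k$. Every cube $Q$ of level at most $\kappa$ that meets $\mathcal S$ is opened and has $\mathcal S\cap Q\subseteq T_Q$. Failures occur only at the root and at risky cubes, now defined with the new $\varepsilon_k$.

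Next consider each cube $\Gamma$ of level $K$ inside an opened cube $Q$ of level $\kappa$, with $\Gamma\cap T_Q\ne\emptyset$. Let $x_\Gamma$ maximize $\hat\mu_Q$ on $\Gamma\cap T_Q$, with value $u_\Gamma$.

- If $u_\Gamma\ge\theta$, mark $\Gamma$ as interior.
- Otherwise, evaluate $x_\Gamma$ once, provided that $u_\Gamma\ge-\varepsilon$ in case (a), or $u_\Gamma\ge\varepsilon$ in case (b).

Finish with the cover phase.

Each cube $\Gamma$ that receives an evaluation lies in $\{|\mu|\le2\theta\}$, so there are $o(n)$ of them by (1). Interior cubes have margin at least $\theta/2$. Hence Lemma A.4 applies.

### D.2. The Upper Bound in (a)

If $\Gamma$ meets $\mathcal S$, then $u_\Gamma\ge-\varepsilon$, so $\Gamma$ is interior or contains a sample. Since $2^{-K}=o(\rho_n)$, we obtain $h_n/\rho_n\to1$.

If $\max_\Gamma\mu\ge2\varepsilon$, then $u_\Gamma\ge\varepsilon$ and $x_\Gamma$ is satisfactory. Also, every evaluated $x_\Gamma$ has margin at least $-2\varepsilon$. A failure at $x_\Gamma$ therefore requires $|\max_\Gamma g-t|\le2\varepsilon$. The total number of failures is at most $D+Y_\lambda(t)$, where
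$$Y_\lambda(t)=D\sum_{k=1}^{\kappa}\lceil2^{2ks}\rceil\,\#\{\text{risky cubes of level }k\}+\#\{\Gamma:|\max\nolimits_\Gamma g-t|\le2\varepsilon\}.$$

By Lemma A.2,
$$\int Y_\lambda\,dt\le C\lambda^22^{\kappa(s+d)}+4\varepsilon2^{Kd}\le C\lambda^2\,2^{\lambda\frac{s+d}{2s+d}}.$$
The function $Y_\lambda$ depends on $n$ only through $\lambda$. Markov's inequality and Borel–Cantelli over $\lambda$ give $Y_\lambda(t)=O\big(\lambda^4n^{\frac{s+d}{2s+d}}\big)$ for almost every $t$.

### D.3. The Upper Bound in (b)

By Lemma A.2, the set of $t$ with a risky cube of level at least $k_0$ has measure at most
$$C\lambda\sum_{k\ge k_0}(k+1)2^{-k(s-d)}.$$
This is $O(\lambda^{-2})$ for $k_0=\lceil c_2\log\lambda\rceil$, where $c_2$ depends only on $s$ and $d$. So for almost every $t$ and large $n$, failures at nodes occur only at levels less than $k_0$. These levels use $\lambda^{O(1)}$ evaluations. Every evaluated $x_\Gamma$ is satisfactory, since $u_\Gamma\ge\varepsilon$.

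It remains to bound $h_n^+$. Sard's theorem states that the critical values of a $C^r$ map from an $a$-dimensional manifold to $\mathbb R^{a'}$ form a null set if $r\ge\max(1,a-a'+1)$. Our objectives are $C^d$. So for almost every $\boldsymbol\tau$, each subvector of thresholds is a regular value of the corresponding objectives on each relatively open face of $\mathcal X$, including its interior.

At any $x\in\mathcal S$ with active constraints, some direction tangent to the face of $x$ thus increases all of them at a positive rate. Small steps in this direction stay in $\mathcal X$ and have the same effect at nearby points. By compactness of $\mathcal S$, every $y\in\mathcal S$ lies within $O(\varepsilon)$ of a point $y'$ with $\mu(y')\ge2\varepsilon$.

A cube $\Gamma$ containing $y'$ has $u_\Gamma\ge\varepsilon$, so it is interior or contains a satisfactory sample. Therefore $h_n^+\le(1+o(1))\rho_n+O(\varepsilon)$. Since $s>d\ge3$, we have $\frac s{2s+d}>\frac13\ge\frac1d$, and so $\varepsilon=o(\rho_n)$.

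### D.4. The Lower Bound in (a)

Use the objective of Section C.1 with $p=\infty$. Given a large $M$, put $\ell=\log M$, and let $k$ be the first generation with $N_k2^{2dk}\ge M\ell^2$. By (3), up to powers of $\ell$, we have $2^k\approx M^{s/(d(s+d))}$ and $N_k\approx M^{(d-s)/(d+s)}$. Hence $L=\lceil M\ell/N_k\rceil$ satisfies $L\le\min(M,2M\ell/N_k)$.

Choose $Q$ by (4) and condition on all other bumps. Truncate the run just after its $(2M+1)$-st evaluation in $R_Q$. Let $n_j$ count the evaluations in slot $j$ during the truncated run. Let $\mathbb P_j$ be the law of that run when the bump is in slot $j$, and $\mathbb P_0$ its law when the bump is removed.

Since $\sum_jn_j\le2M+1$, the chain rule for relative entropy gives
$$\frac1{N_k}\sum_j\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le\frac{C2^{-2dk}}{N_k}\sum_j\mathbb E_0n_j\le\frac C{\ell^2}.$$
The inequalities of Markov, Pinsker and Jensen then give
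$$\frac1{N_k}\sum_j\mathbb P_j(n_j>L)\le\frac{2M+1}{N_kL}+\frac C\ell=O(1/\ell).$$

So with probability $1-O(1/\ell)$, the truncated run samples the true slot at most $L$ times. On this event, if the truncation is reached, the policy has made at least $2M+1-L>M$ failures.

Otherwise the entire run has at most $L$ samples in the slot. The top of the bump is a satisfactory cube of side $w_k/2$. Divide it into $(\lfloor L^{1/d}\rfloor+1)^d$ equal subcubes. One of them has no sample in its interior, so
$$h_n\ge\frac{w_k}{8L^{1/d}}\ge\frac{r_k}{C(M\ell)^{1/d}}\ge M^{-\frac{2s+d}{d(s+d)}}\ell^{-O(1)}.$$

Take $M=\lfloor n^{\frac{s+d}{2s+d}}\log^{-c}n\rfloor$ with $c$ large. The right side then exceeds $2\rho_n$ for large $n$, and the argument of Section C.3 completes the proof. ∎
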